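# The limits of exact semidefinite formulations for a class of quadratic matrix problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Beck, Drori and Teboulle gave a semidefinite relaxation for quadratic problems in an $n\times r$ matrix whose linear terms share an $s$-dimensional row space. Under a standard definiteness assumption, it is tight if $n+s\le r$ or if there are at most $m^*=\binom{r+2}{2}-\binom{s+1}{2}-1$ constraints. We ask whether another semidefinite program, of any size but with constraints independent of the objective, can do better. For $r\ge2$ and $n+s\ge123$, we prove that all definite systems of $m$ constraints admit such an exact formulation if and only if $n+s\le r+1$ or $m\le m^*$. In this range, the first condition can therefore be improved by exactly one, and the second not at all. We give applications to robust least squares and to low-rank solutions of semidefinite programs.

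*Keywords:* Quadratic matrix programming; Semidefinite relaxations; Spectrahedral shadows; Barvinok–Pataki bound; Robust least squares

## 1. Introduction

A nonconvex quadratic problem in a matrix variable can have many constraints and still be equivalent to a semidefinite program (SDP). For homogeneous problems, this follows from the rank bounds of Barvinok [1] and Pataki [15]. Beck [3] allowed linear terms and obtained a tight relaxation when the number of constraints is at most the number $r$ of columns. Beck, Drori and Teboulle [4] interpolated between these two cases.

To describe their setting, fix $V\in\mathbb R^{s\times r}$ of rank $s$. Call a function on $\mathbb R^{n\times r}$ *$V$-quadratic* if it has the form
$$f(X)=\operatorname{Tr}(X^TAX)+2\operatorname{Tr}(V^TB^TX)+c,\qquad A\in\mathbb S^n,\ B\in\mathbb R^{n\times s}.$$
We allow $s=0$, meaning that there is no linear term. For $V$-quadratic functions $f_i$ with data $(A_i,B_i,c_i)$, consider
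$$\text{(sQMP)}\qquad \min\{f_0(X):\ f_i(X)\le0\ (i\in\mathcal I),\ \ f_i(X)=0\ (i\in\mathcal E)\}.$$
We call the system of constraints *definite* if it is feasible and $\sum_{i\in\mathcal I\cup\mathcal E}\lambda_iA_i\succ0$ for some multipliers that are nonnegative on $\mathcal I$. Put
$$m=|\mathcal I|+|\mathcal E|,\qquad \kappa=n+s-r,\qquad m^*=\binom{r+2}{2}-\binom{s+1}{2}-1.$$
For definite systems, the relaxation of [4] is tight whenever $\kappa\le0$ or $m\le m^*$. When $s=r$, we have $m^*=r$.

Wang and Kılınç-Karzan strengthened Beck's theorem to a description of the convex hull of the epigraph, again for $m\le r$ [19]. They also gave examples on which the standard relaxation fails [18]. Such examples leave room for better schemes, which might add cuts, auxiliary variables or higher moments.

We say that a system has an *exact formulation* if there is an SDP with the following properties: its feasible set does not depend on $f_0$, its cost depends affinely on $(A_0,B_0,c_0)$, and its value equals that of (sQMP) for every $f_0$. The SDP may be arbitrarily large and may depend on the constraints in any way. The relaxation of [4], its strengthenings by finitely many valid cuts, and each level of the moment hierarchy are all candidates.

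Scheiderer [17] discovered that convex semialgebraic sets need not have semidefinite representations. Further examples were found by Fawzi [10] and by Bodirsky, Kummer and Thom [7]. Encoding these examples directly takes far more than $m^*$ constraints. For instance, the result of [7] on $5\times5$ copositive matrices gives a system with $s=r$ and $5r+1$ constraints, most of which are spent on setting columns to zero. The following system needs only $r+1$.

**Example 1.1.** Let $r\ge2$ and $V=I_r$. Let $J\in\mathbb R^{41\times41}$ be the direct sum of upper triangular nilpotent Jordan blocks of sizes $14$, $14$ and $13$. For $X\in\mathbb R^{41\times r}$ with first row $z^T$, impose
$$\|X\|^2=1+z_1,\qquad \|JX\|^2=1-z_1,\qquad \operatorname{Tr}(X^TJX)=z_2,\qquad z_j=0\quad(3\le j\le r).\tag{1.1}$$
We will see that this system has no exact formulation.

Our main result is Theorem 3.7. It shows that every definite system with $\kappa\le1$ has an exact formulation. It also shows, for $r\ge2$, that $m^*+1$ strictly convex inequalities can rule one out if $\kappa\ge41$, or if $\kappa\ge2$ and $r\ge83$. In particular, for $r\ge83$ a single system misses each of the conditions $\kappa\le1$ and $m\le m^*$ by one and has no exact formulation.

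This decides the question for all but finitely many triples $(n,r,s)$ with $r\ge2$. We do not settle the remaining triples, and we do not treat the vector case $r=1$. The lower bound uses no complexity assumption. It concerns formulations rather than running time: for a fixed number of ellipsoidal constraints, the problem can be solved to any accuracy in polynomial time [6]. Applications appear in Section 4.

*Notation.* The symmetric and the positive semidefinite matrices of order $k$ are denoted by $\mathbb S^k$ and $\mathbb S^k_+$. All norms are Euclidean or Frobenius, and $e$ is the first unit vector of $\mathbb R^{41}$. A *shadow* is a linear image of the solution set of a linear matrix inequality. We write $\mathcal F$ for the feasible set of (sQMP), and $\mathcal N$ for the cone of $V$-quadratic functions that are nonnegative on $\mathcal F$. Finally,
$$Z(X)=\begin{pmatrix}X\\V\end{pmatrix}\begin{pmatrix}X\\V\end{pmatrix}^T,\qquad \mathcal C=\operatorname{conv}\{Z(X):X\in\mathcal F\}.$$

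## 2. Preliminaries

The $V$-quadratic functions are exactly the affine functions of $Z(X)$. The relaxation of [4] optimizes over the set $\mathcal R$ of matrices in $\mathbb S^{n+s}_+$ that satisfy the resulting affine constraints and have lower right block $VV^T$. For a definite system, $\mathcal F$, $\mathcal C$ and $\mathcal R$ are compact. We use [4, Lemma 3.1 and Theorem 3.3] in the following form; for $s=0$, see [15].

**Theorem 2.1.** *We have $Z(\mathcal F)=\{Z\in\mathcal R:\operatorname{rank}Z\le r\}$. If the system is definite and either $\kappa\le0$ or $m\le m^*$, then $\mathcal C=\mathcal R$.*

Shadows are preserved by finite intersections, affine images and affine preimages. The affine functions that are nonnegative on a shadow also form a shadow (see [14, Chapter 3]).

**Lemma 2.2.** *For a definite system, the following are equivalent: (i) it has an exact formulation; (ii) $\mathcal N$ is a shadow; (iii) $\mathcal C$ is a shadow.*

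**Proof.** Under (i), $\mathcal N$ is an affine preimage of the cone of affine functions that are nonnegative on the feasible set of the SDP. This gives (ii). By separation, a matrix $Z$ with lower right block $VV^T$ lies in $\mathcal C$ exactly when evaluation at $Z$ is nonnegative on $\mathcal N$. Hence (ii) implies (iii). Minimizing over $\mathcal C$ shows that (iii) implies (i). $\square$

Call a function $F$ on a product of two sets *$k$-factorable* if $F(a,b)=\operatorname{Tr}(P_aQ_b)$ with $P_a,Q_b\in\mathbb S^k_+$. The next lemma is one direction of the factorization theorem of Gouveia, Parrilo and Thomas [11].

**Lemma 2.3.** *Let $D$ be a nonempty shadow, and let $\mathcal L$ be a set of affine functions that are nonnegative on $D$. Then $(d,\ell)\mapsto\ell(d)$ is $k$-factorable on $D\times\mathcal L$ for some $k$.*

**Proof.** Write $D=\{d:L(d,u)\succeq0\text{ for some }u\}$. Restrict $(d,u)$ to the affine hull of the solution set, and compress $L$ to the range of its value at a relative interior point. The inequality is then strictly feasible. Conic duality gives $\ell(d)=\operatorname{Tr}(L(d,u)Q_\ell)+c_\ell$ with $Q_\ell\succeq0$ and $c_\ell\ge0$. Choose a feasible $u_d$ for each $d$, and use the factors $\operatorname{diag}(L(d,u_d),1)$ and $\operatorname{diag}(Q_\ell,c_\ell)$. $\square$

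Factorizations survive limits because they can be rescaled, an idea due to Briët, Dadush and Pokutta [8].

**Lemma 2.4.** *Suppose that $F(a,b)\le u(a)w(b)$ for positive functions $u,w$, and that every finite submatrix of $F$ is a limit of $k$-factorable matrices. Then $F$ is $k$-factorable.*

**Proof.** Dividing by $u(a)w(b)$, we may assume that $F\le1$.

Consider a finite $k$-factorable matrix with entries at most $2$. Compress all factors to the sum of the ranges of the $Q_b$. Let $\bar Q$ maximize the determinant over $\operatorname{conv}\{Q_b\}$. After a congruence of the $Q_b$ and the dual congruence of the $P_a$, we have $\bar Q=I$. First-order optimality gives $\operatorname{Tr}Q_b\le k$, and $\operatorname{Tr}P_a=\operatorname{Tr}(P_a\bar Q)\le2$. Pad the factors with zeros to restore the order $k$.

By compactness, every finite submatrix of $F$ has a factorization with these trace bounds. Tychonoff's theorem then gives one for all of $F$. $\square$

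**Lemma 2.5.** *Let $h$ be an $\mathbb R^l$-valued function with linearly independent components. Suppose that $g_j\to h$ and $g_j^T\Gamma_jg_j\to p$ pointwise, where $\Gamma_j\succeq0$. Then $p=h^T\Gamma h$ for some $\Gamma\succeq0$.*

**Proof.** Choose $l$ points at which the values of $h$ form an invertible matrix $H$. The corresponding matrices $G_j$ tend to $H$, and $\operatorname{Tr}(G_j^T\Gamma_jG_j)$ is bounded. Hence $(\Gamma_j)$ is bounded, and any of its limit points will do. $\square$

We also need a standard form of Puiseux's theorem with a parameter.

**Lemma 2.6.** *Given finitely many locally bounded semialgebraic functions $g:\mathbb R^2\to\mathbb R$, there are $t_0\in\mathbb R$ and an integer $N\ge1$ such that each $g(t_0+t,\sigma^N)$ equals a convergent power series in $(t,\sigma)$ for small $|t|$ and small $\sigma>0$.*

**Proof.** Each $g$ is continuous outside the zero set of a nonzero polynomial. It also satisfies $\Pi(t,x,g(t,x))=0$ for a nonzero squarefree polynomial $\Pi$. Multiply together the former polynomials and the leading coefficients and discriminants of the $\Pi$ in their last variable. Write the product as $x^aR(t,x)$ with $R(t,0)\not\equiv0$, and choose a real $t_0$ with $R(t_0,0)\ne0$.

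Consider the product of a small complex disc around $t_0$ and a small punctured disc around $0$. Over it, the roots of each $\Pi$ form a finite unbranched covering and are $O(|x|^{-a})$. After a substitution $x=\sigma^N$, the roots become Laurent series in $\sigma$, with finitely many negative powers and with coefficients holomorphic in $t$. By continuity, $g$ agrees with a single root for real $t$ and $\sigma>0$. Boundedness forces the coefficients of its negative powers to vanish. $\square$

## 3. A sharp threshold for (sQMP)

### 3.1. The case $\kappa=1$

When $\kappa=1$, the rank constraint says only that $Z$ is singular. This allows an argument from reverse convex programming [12], which was used in a similar way in [16].

**Proposition 3.1.** *For a definite system with $\kappa=1$, the set $\mathcal C$ is obtained from $\mathcal R$ by adding finitely many linear inequalities.*

**Proof.** Let $K=\mathbb S^{r+1}_+$. Since $\mathcal R$ is bounded, $\mathcal R=P\cap K$ for a polytope $P$. By Theorem 2.1, $Z(\mathcal F)=P\cap\partial K$. Put $P'=\operatorname{conv}(P\setminus\operatorname{int}K)$.

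Every point of $P\setminus\operatorname{int}K$ lies in a polytope $\{Z\in P:v^TZv\le0\}$ with $v\ne0$. This polytope misses $\operatorname{int}K$, and its vertices lie on faces of $P$ of dimension at most one. On each such face, the points outside $\operatorname{int}K$ form at most two closed segments. Hence $P'$ is a polytope.

Clearly $\mathcal C\subseteq P'\cap K$ and $P'\cap\partial K\subseteq\mathcal C$. Now let $Z\in P'\cap\operatorname{int}K$, and write it as a convex combination $\sum_j\lambda_jZ_j$ with $Z_j\in P\setminus\operatorname{int}K$. There are $\mu_j\in(0,1]$ with $Z+\mu_j(Z_j-Z)\in P\cap\partial K$. The average of these points, with weights proportional to $\lambda_j/\mu_j$, is $Z$. Thus $\mathcal C=P'\cap K$. $\square$

**Remark 3.2.** In this case $\mathcal C$ need not have a representation of polynomial size. Take $n=1$, $r=\binom{k+1}{2}$ and $V=I_r$, and write $X=(x_{ij})_{i\le j}$. Impose $0\le x_{ij}\le1$, $\|X\|^2=\sum x_{ij}$ and $x_{ii}+x_{jj}-1\le x_{ij}\le\min(x_{ii},x_{jj})$. Then $\mathcal C$ is affinely isomorphic to the correlation polytope, whose semidefinite representations have order $2^{\Omega(k^{2/13})}$ [13].

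### 3.2. A family of quartics

Call a triple $(a,b,c)$ of univariate polynomials *admissible* if $\deg a,\deg b\le11$ and $c$ has degree $12$ and a positive leading coefficient. Let $\mathcal P$ be the set of polynomials
$$p(t,x,y)=y^2+a(t)y+b(t)x+c(t)$$
with $(a,b,c)$ admissible that are positive whenever $y\ge x^2$.

The proof below follows Scheiderer [17] and Fawzi [10] in passing from a factorization to sums of squares by rescaling. However, $p(t,x,x^2)$ has no $x^3$ term, so we cannot translate $x$ to a generic point. We must instead allow fractional powers of $x$. Their role was identified in [7], where a divisibility argument for the Horn form plays the part of our Step 3.

**Lemma 3.3.** *The function $(p,(t,x))\mapsto p(t,x,x^2)$ on $\mathcal P\times\mathbb R^2$ is not $k$-factorable for any $k$.*

**Proof.** Suppose that $p(t,x,x^2)=\operatorname{Tr}(P_pQ_{t,x})$ with positive semidefinite factors.

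*Step 1: a semialgebraic factorization.* After a compression, the matrices $P_p$ have no common kernel. Choose finitely many $p_i$ such that the pairs $(p_i,P_{p_i})$ span the same linear space as all the pairs $(p,P_p)$. Then $\sum_iP_{p_i}\succ0$.

Replace $Q_{t,x}$ by the matrix $Q\succeq0$ of least norm that satisfies $\operatorname{Tr}(P_{p_i}Q)=p_i(t,x,x^2)$ for all $i$. The factorization remains valid, and $Q_{t,x}$ is now semialgebraic and locally bounded. Every $p(t,x,x^2)=\|P_p^{1/2}Q_{t,x}^{1/2}\|^2$ is a sum of squares of linear combinations of the entries of $Q_{t,x}^{1/2}$.

*Step 2: passage to polynomials.* Apply Lemma 2.6 to these entries. In the span of the resulting power series, choose a basis $g_1,\dots,g_l$ adapted to the order of vanishing at the origin. Their lowest homogeneous parts $h_1,\dots,h_l$ are then linearly independent. Hence
$$\varepsilon^{-\deg h_i}g_i(\varepsilon t,\varepsilon\sigma)\to h_i(t,\sigma)\qquad(\varepsilon\downarrow0).$$

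For $p\in\mathcal P$, the polynomial $\varepsilon^{4N}p((t-t_0)/\varepsilon,\,x/\varepsilon^N,\,y/\varepsilon^{2N})$ also belongs to $\mathcal P$. Evaluate its sum of squares representation at $(t_0+\varepsilon t,(\varepsilon\sigma)^N)$, and let $\varepsilon\downarrow0$. Lemma 2.5 gives $\Gamma_p\succeq0$ such that
$$p(t,\sigma^N,\sigma^{2N})=h(t,\sigma)^T\Gamma_p\,h(t,\sigma)\tag{3.1}$$
for $\sigma>0$, and therefore identically. Neither $N$ nor $h$ depends on $p$.

*Step 3: the contradiction.* Put $\ell=t-1$ and $\nu=t^2(t-1)$. For $\eta>0$, let
$$p_\eta=(y-\nu^2)^2+\eta^3\ell(\nu-x)+\eta^4(1+\ell^2).$$
Suppose that $y\ge x^2$, and put $u=\max(|x|-|\nu|,0)$. Since $\ell\nu=|\ell||\nu|$,
$$p_\eta\ \ge\ u^4-\eta^3|\ell|u+\eta^4(1+\ell^2)\ \ge\ \eta^4\big(1+\ell^2-|\ell|^{4/3}\big)>0.$$
Thus $p_\eta\in\mathcal P$.

Restrict (3.1) for $p_\eta$ to the curve $\sigma=|\nu(t)|^{1/N}$, divide by $\eta^3$, and let $\eta\downarrow0$. Apply Lemma 2.5 to a basis of the span of the restricted $h_i$. We obtain real polynomials $F_j$ with
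$$\ell\,(\nu-|\nu|)=\sum_jF_j\big(t,|\nu|^{1/N}\big)^2\qquad(t\in\mathbb R).\tag{3.2}$$

The left side vanishes for $t>1$. So each $F_j$ has infinitely many zeros in common with $\sigma^N-\nu(t)$. This polynomial is irreducible by Eisenstein's criterion at $t-1$, and hence it divides $F_j$. The right side of (3.2) is therefore $O(\nu^2)=O(t^4)$ as $t\to0$. But near $0$ the left side equals $2t^2(t-1)^2$, a contradiction. $\square$

### 3.3. A criterion

We next show that $\mathcal P$ arises by magnifying the approximate eigenvectors of the matrix $J$ of Example 1.1. Write vectors in $\mathbb R^{41}$ as
$$\xi=(\alpha_0,\dots,\alpha_{13},\ \beta_0,\dots,\beta_{13},\ \gamma_0,\dots,\gamma_{12}).$$
Thus $J$ replaces each coordinate by the next one in its block, and the last one by $0$.

Let $v(\theta;\alpha,\beta,\gamma)$ be the vector with $\alpha_j=\theta^j\alpha$, $\beta_j=\theta^j\beta$ and $\gamma_j=\theta^j\gamma$. For $\xi=v(\theta;\alpha,\beta,\gamma)$,
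$$\|(J-\theta I)\xi\|^2=\theta^2E,\qquad \xi^T(J-\theta I)\xi=-\theta E,\qquad E=\theta^{24}\gamma^2+\theta^{26}(\alpha^2+\beta^2).\tag{3.3}$$

**Proposition 3.4.** *Let $\Omega$ be a set, and let $\varphi:\Omega\to\mathbb R$ and $\xi:\Omega\to\mathbb R^{41}$ satisfy the following conditions.*

**(A)** *There is $C>0$ such that at every point of $\Omega$, for some $t\in[-2,2]$,*
$$\|\xi\|^2\le2,\qquad(\alpha_0-1)^2\le C\varphi,\qquad\|(J-tI)\xi\|^2\le(1+Ct^2+C\varphi)\varphi.$$

**(B)** *Whenever $\beta^2+\gamma^2=1$, there are points $\omega_\theta\in\Omega$, defined for small $\theta>0$, with $\xi(\omega_\theta)=v(\theta;\zeta_\theta)$, such that $\zeta_\theta\to(1,\beta,\gamma)$ and $\theta^{-26}\varphi(\omega_\theta)\to\gamma^2$ as $\theta\downarrow0$.*

*Then $D=\{d\in\mathbb R^{41}:\varphi+d^T\xi\ge0\text{ on }\Omega\}$ is not a shadow.*

**Proof.** By (A), $\varphi\ge0$, so $0\in D$. Suppose that $D$ is a shadow. By Lemma 2.3, the function $\varphi(\omega)+d^T\xi(\omega)$ is $k$-factorable on $D\times\Omega$ for some $k$.

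Let $\mathcal Q$ be the set of polynomials
$$q(\tau,\beta,\gamma)=\gamma^2+a(\tau)\gamma+b(\tau)\beta+c(\tau)$$
with $(a,b,c)$ admissible that are positive whenever $\beta^2+\gamma^2\le1$. Fix $q\in\mathcal Q$. For small $\varepsilon>0$, put $\delta=\varepsilon^{25/24}$ and define $w_\varepsilon\in\mathbb R^{41}$ by the polynomial identity
$$w_\varepsilon^Tv(t;\alpha,\beta,\gamma)=a(\tau)\gamma+b(\tau)\beta+c(\tau)\alpha,\qquad\tau=(t-\varepsilon)/\delta.$$
Then $\|w_\varepsilon\|=O(\delta^{-12})=O(\varepsilon^{-25/2})$.

*Step 1: $\varepsilon^{26}w_\varepsilon\in D$ for all small $\varepsilon$.* Otherwise, along a sequence $\varepsilon\downarrow0$, there are points of $\Omega$ with $\varphi+\varepsilon^{26}w_\varepsilon^T\xi<0$. At these points $\varphi\to0$. Take $t$ as in (A), and put $\tau=(t-\varepsilon)/\delta$ and $\psi=\varepsilon^{-13}\sqrt\varphi$.

Condition (A) gives $\|\xi-v(t;1,\beta_0,\gamma_0)\|=O(\sqrt\varphi)$. Hence, for a constant $C'$,
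$$\psi^2-C'\varepsilon^{1/2}\psi+a(\tau)\gamma_0+b(\tau)\beta_0+c(\tau)<0.\tag{3.4}$$
Since $\beta_0,\gamma_0$ are bounded and $(a,b,c)$ is admissible, (3.4) forces $\psi$ and $\tau$ to be bounded. Pass to a subsequence on which $(\psi,\tau,\beta_0,\gamma_0)$ converges to $(\bar\psi,\bar\tau,\bar\beta,\bar\gamma)$. Then $t/\varepsilon\to1$. Also $\alpha_0\to1$, so $\bar\beta^2+\bar\gamma^2\le1$.

With $\gamma_{13}=0$, we have $t^{13}\gamma_0=-\sum_{j=0}^{12}t^{12-j}(\gamma_{j+1}-t\gamma_j)$. By the Cauchy–Schwarz inequality and (A),
$$t^{26}\gamma_0^2\le(1+t^2+\dots+t^{24})\,\|(J-tI)\xi\|^2\le(1+o(1))\,\varphi.$$
Thus $\bar\gamma^2\le\bar\psi^2$. Now (3.4) yields $q(\bar\tau,\bar\beta,\bar\gamma)\le0$, contradicting $q\in\mathcal Q$.

*Step 2: the first limit.* Fix $\tau\in\mathbb R$ and a point $(\beta,\gamma)$ on the unit circle. Apply (B) with $\theta=\varepsilon+\delta\tau$. Since $\theta/\varepsilon\to1$,
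$$\varepsilon^{-26}\big(\varphi(\omega_\theta)+\varepsilon^{26}w_\varepsilon^T\xi(\omega_\theta)\big)\to q(\tau,\beta,\gamma).$$
Together with Step 1, this shows that every finite matrix of values of members of $\mathcal Q$ at such points is a limit of $k$-factorable matrices.

*Step 3: the second limit.* For $p\in\mathcal P$ and $\rho>0$, put
$$q_\rho(\tau,\beta,\gamma)=\frac{\rho^4}{4}\,p\Big(\tau,\frac\beta\rho,\frac{2(1-\gamma)}{\rho^2}\Big).$$
On the unit disc, $\beta^2\le2(1-\gamma)$. It follows that $q_\rho\in\mathcal Q$. Moreover,
$$4\rho^{-4}q_\rho\big(\tau,\rho x,\sqrt{1-\rho^2x^2}\big)\to p(\tau,x,x^2)\qquad(\rho\downarrow0).$$
So every finite submatrix of the function in Lemma 3.3 is a limit of $k$-factorable matrices. That function is bounded by $(1+|\tau|+|x|)^{13}$ times a constant depending on $p$. By Lemma 2.4 it is $k$-factorable, which contradicts Lemma 3.3. $\square$

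### 3.4. Two systems with $r+1$ equations

In this subsection $V=I_r$, so that $m^*=r$ and $\kappa=n$.

**Lemma 3.5.** *Let $\mathcal F$ be defined by (1.1). The set*
$$\mathcal B=\{w\in\mathbb R^{41}:\|X^Tw\|\le1\text{ for all }X\in\mathcal F\}$$
*is not a shadow, and (1.1) has no exact formulation.*

**Proof.** Let $\Omega$ consist of the pairs $(X,u)$ with $X\in\mathcal F$ and $u$ a unit vector in $\mathbb R^r$. Put $\xi=Xu$ and $\varphi=1-\alpha_0=1-z^Tu$. The set $D$ of Proposition 3.4 is then $e-\mathcal B$.

For a matrix or vector $Y$ with $41$ rows, write
$$G(Y)=\|Y\|^2\|JY\|^2-(\operatorname{Tr}Y^TJY)^2.$$
This quantity is nonnegative, and it is unchanged when $J$ is replaced by $J-tI$.

*Condition (A).* The equations (1.1) give
$$\|X\|^2+\|JX\|^2=2,\qquad G(X)=1-\|z\|^2.$$
Since $\|JX\|\le\|X\|$, we have $1\le\|X\|^2\le2$, and so $\|\xi\|^2\le2$. Also $|\alpha_0|\le\|z\|\le1$. Hence $(\alpha_0-1)^2\le2\varphi$ and $G(X)\le1-\alpha_0^2\le2\varphi$.

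Put $t=z_2/\|X\|^2\in[-1,1]$ and $R=\|(J-tI)X\|^2$. Then $R=G(X)/\|X\|^2\le2\varphi$ and $2=(1+t^2)\|X\|^2+R$. Therefore
$$\|(J-tI)\xi\|^2\le R\le\frac{2\varphi}{\|X\|^2}\le(1+t^2+2\varphi)\varphi.$$

*Condition (B).* Let $\xi=v(\theta;\alpha,\lambda\beta,\lambda\gamma)$, where $(\alpha,\lambda)$ solves
$$\|\xi\|^2+\|J\xi\|^2=2,\qquad\alpha^2+G(\xi)=1.$$
At $\theta=0$ these equations read $\alpha^2+\lambda^2=2$ and $\alpha^2=1$. The implicit function theorem gives solutions that tend to $(1,1)$.

The vector $z=(1-\|J\xi\|^2,\ \xi^TJ\xi,\ 0,\dots,0)$ satisfies $\|z\|^2=1-G(\xi)=\alpha^2$. Put $u=z/\alpha$ and $X=\xi u^T$. Then $X$ has first row $z^T$, it satisfies (1.1), and $Xu=\xi$. By (3.3),
$$\varphi=\frac{G(\xi)}{1+\alpha}=\frac{\theta^2E(\|\xi\|^2-E)}{1+\alpha}=\theta^{26}(\gamma^2+o(1)).$$

Thus $\mathcal B$ is not a shadow. Finally, $w\in\mathcal B$ if and only if there is $M\succeq ww^T$ such that $1-\operatorname{Tr}(X^TMX)$ belongs to $\mathcal N$. The condition $M\succeq ww^T$ is a linear matrix inequality by a Schur complement. Hence $\mathcal N$ is not a shadow, and Lemma 2.2 applies. $\square$

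The second system has only two rows. The matrix $J$ now acts along the rows, and one linear equation per column is enough to encode it.

Let $r\ge83$, and put
$$W=\operatorname{diag}(\sqrt2,1,\dots,1)\in\mathbb S^{41},\qquad J'=W^{-1}J^TW,\qquad T=\begin{pmatrix}J&-W\\W&J'\end{pmatrix}.$$
Write the rows of $X\in\mathbb R^{2\times r}$ as $x=(x_0,x',x'')$ and $y=(y_0,y',y'')$, with blocks of lengths $1$, $82$ and $r-83$. Split $y'=(\xi,\xi')$ into two vectors in $\mathbb R^{41}$, and recall that $\alpha_0=e^T\xi$. Consider the $r+1$ equations
$$x'=Ty',\qquad y''=0,\qquad x^Ty=\sqrt2\,y_0,\qquad\|x\|^2+\|y\|^2-2\alpha_0=3.\tag{3.5}$$

**Lemma 3.6.** *The system (3.5) has no exact formulation.*

**Proof.** Take $\Omega=\mathcal F$, with $\xi$ as above and $\varphi=4-2\|y\|^2$. The set $D$ of Proposition 3.4 is an affine preimage of $\mathcal N$. It therefore suffices to verify (A) and (B).

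*Condition (A).* Put $t=y_0/\sqrt2$. By (3.5), we have $x^Ty=2t$, $\|y'\|^2=\|y\|^2-2t^2$ and $\varphi=\|x\|^2-\|y\|^2-2\alpha_0+1$. Expanding gives
$$\|x-ty\|^2-\|y'\|^2-2\alpha_0+1=(1-t^2/2)\,\varphi.$$
Since $WJ'=J^TW$, the cross terms in $\|(T-tI)y'\|^2$ cancel, and
$$\|(T-tI)y'\|^2=\|(J-tI)\xi\|^2+\|(J'-tI)\xi'\|^2+\|y'\|^2+\alpha_0^2+(e^T\xi')^2.$$
Combining the two identities, we get
$$\begin{aligned}(1-t^2/2)\,\varphi={}&\|(J-tI)\xi\|^2+(\alpha_0-1)^2+(x_0-ty_0)^2\\&+\|(J'-tI)\xi'\|^2+(e^T\xi')^2+\|x''\|^2.\end{aligned}\tag{3.6}$$

The last equation of (3.5) implies $\|x\|^2+y_0^2\le4$. The third shows that $x\ne0$ when $y_0\ne0$. Hence $t^2<2$, and (3.6) gives $\varphi\ge0$. It follows that $\|\xi\|^2\le\|y\|^2\le2$ and $\|(J-tI)\xi\|^2+(\alpha_0-1)^2\le\varphi$.

*Condition (B).* Let $\xi=v(\theta;1,\lambda\beta,\lambda\gamma)$, with $E$ the corresponding quantity in (3.3). Put
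$$y=(\sqrt2\,\theta,\ \xi,\ 0,\ 0),\qquad x=\Big(\frac{2-\|\xi\|^2+E}{\sqrt2},\ J\xi,\ W\xi,\ 0\Big).$$
The first three conditions of (3.5) hold, the third by (3.3). At $\theta=0$, the last one reads $\frac12(1-\lambda^2)^2+2\lambda^2=2$, which has the simple root $\lambda=1$. So for small $\theta$ it has a solution $\lambda\to1$, and then $\varphi\to0$.

At this point $t=\theta$ and $\sqrt2(x_0-ty_0)=\varphi/2+E$. Identity (3.6) becomes
$$(1-\theta^2/2)\,\varphi=\theta^2E+\tfrac12(\varphi/2+E)^2.$$
Thus $(1+o(1))\varphi=\theta^2E+E^2/2$, and $\theta^{-26}\varphi\to\gamma^2$. $\square$

### 3.5. The main result

**Theorem 3.7.** *Let $r\ge2$ and $0\le s\le r$, and let $V\in\mathbb R^{s\times r}$ have rank $s$.*

*(a) If $\kappa\le1$ or $m\le m^*$, then every definite system of $m$ constraints has an exact formulation.*

*(b) Let $m\ge m^*+1$. Suppose that $\kappa\ge41$, or that $\kappa\ge2$ and $r\ge83$. Then there is a system of $m$ inequalities, with all $A_i\succ0$ and with a strictly feasible point, that has no exact formulation. The corresponding system of equations is definite and has none either.*

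*In particular, when $n+s\ge123$, all definite systems of $m$ constraints have an exact formulation if and only if $n+s\le r+1$ or $m\le m^*$.*

**Proof.** Part (a) follows from Theorem 2.1, Proposition 3.1 and Lemma 2.2.

For (b), constraints may be repeated, so we take $m=m^*+1$. We can write $V=S\,(I_s\ \,0)\,Q$ with $S$ invertible and $Q$ orthogonal. After a change of variables, we may therefore assume that $V=(I_s\ \,0)$.

Let $f_1(Y)=\dots=f_{r+1}(Y)=0$ be the system (1.1) if $\kappa\ge41$, and the system (3.5) otherwise. Its variable $Y$ has $\kappa_0\le\kappa$ rows. We number its equations so that $A_1=I$.

Split $X$ into row blocks $X_1,X_2,U$ with $\kappa_0$, $\kappa-\kappa_0$ and $r-s$ rows. The equations
$$UV^T=0,\qquad UU^T=I_{r-s}\tag{3.7}$$
say that $O=\begin{pmatrix}V\\U\end{pmatrix}$ is orthogonal. They amount to $\binom{r+1}{2}-\binom{s+1}{2}$ scalar $V$-quadratic equations. Define
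$$\hat f_i(X)=\operatorname{Tr}(X_1^TA_iX_1)+2\operatorname{Tr}(B_i^TX_1O^T)+c_i.$$
Each $\hat f_i$ is affine in $Z(X)$, and under (3.7) it equals $f_i(X_1O^T)$. Add to (3.7) the equations
$$\hat f_1(X)+\|X_2\|^2=0,\qquad\hat f_i(X)=0\quad(2\le i\le r+1).\tag{3.8}$$
There are now $\binom{r+2}{2}-\binom{s+1}{2}=m^*+1$ equations.

Add a large multiple of $\|U\|^2-(r-s)$ to the first equation of (3.8). This makes its quadratic part positive definite. Then add a large multiple of the result to every other equation. We obtain an equivalent system $g_1=\dots=g_m=0$ in which all quadratic parts are positive definite. The midpoint of two distinct solutions satisfies $g_i<0$ for all $i$.

Let $\mathcal C$ be the hull associated with either the inequalities $g_i\le0$ or the equations $g_i=0$. The function $\|X_2\|^2-\sum_ig_i(X)$ is affine in $Z(X)$ and nonnegative on the feasible set. Its zero set in $\mathcal C$ is the convex hull of the matrices $Z(X)$ for which $X_2=0$ and (3.7), (3.8) hold.

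The linear map that extracts $(X_1X_1^T,\ X_1O^T)$ from $Z(X)$ sends this face onto
$$\operatorname{conv}\{(YY^T,Y):f_1(Y)=\dots=f_{r+1}(Y)=0\}.$$
By Lemmas 2.2, 3.5 and 3.6, this set is not a shadow. Hence $\mathcal C$ is not a shadow, which proves (b).

For the last assertion, note that $\kappa\le40$ and $r\le82$ imply $n+s\le122$. $\square$

## 4. Applications

### 4.1. Robust least squares

Let $A\in\mathbb R^{r\times n}$ and $b\in\mathbb R^r$, and let $\mathcal U\subset\mathbb R^{n\times r}$ be nonempty and compact. The robust least-squares problem [9] minimizes the convex function
$$\Phi(x)=\max_{\Delta\in\mathcal U}\|b-(A+\Delta^T)x\|^2.$$
The reformulations in [3,4] work by representing the epigraph of $\Phi$ as a shadow. In [4] this is done for
$$\mathcal U=\{\Delta:\|L_i\Delta\|^2\le\rho_i,\ i=1,\dots,m\},\tag{4.1}$$
provided that $m\le\binom{r+2}{2}-2$ or $r\ge n+1$.

Part (i) below shows that this proviso is unnecessary. It uses the familiar link between robustness and regularization (see [5]). Part (ii) is essentially due to Beck [3]. Part (iii) shows that his bound cannot be raised for general, possibly nonconvex, uncertainty sets.

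**Proposition 4.1.** *(i) If $\mathcal U$ has the form (4.1), then the epigraph of $\Phi$ is a shadow, for every $m$.*

*(ii) The same holds if $\mathcal U$ is given by a definite system of at most $r$ constraints, with $V=I_r$.*

*(iii) For every $r\ge2$, it fails when $\mathcal U$ is given by the $r+1$ equations (1.1), $A=0$ and $b=0$.*

**Proof.** (i) Let $\mathcal W=\{w\in\mathbb R^n:\|L_iw\|^2\le\rho_i\text{ for all }i\}$. We claim that
$$\sqrt{\Phi(x)}=\|b-Ax\|+\max_{w\in\mathcal W}x^Tw.$$
The upper bound holds because $\Delta u\in\mathcal W$ for every $\Delta\in\mathcal U$ and every unit vector $u$. It is attained at $\Delta=-wu^T$, where $w$ is a maximizer and $u$ is a unit vector with $b-Ax=\|b-Ax\|u$. The epigraphs of the two nonnegative terms on the right are shadows, and hence so is the epigraph of $\Phi$.

(ii) Put $u=(x,Ax-b)$. The squared residual equals $u^TZ(\Delta)u$. So $\Phi(x)\le\tau$ if and only if $\tau-\operatorname{Tr}(MZ(\cdot))\in\mathcal N$ for some $M\succeq uu^T$. The cone $\mathcal N$ is a shadow by Theorem 2.1 and Lemma 2.2.

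(iii) The level set $\{x:\Phi(x)\le1\}$ is the set $\mathcal B$ of Lemma 3.5. $\square$

### 4.2. Low-rank solutions of semidefinite programs

Let $\mathcal R$ be a nonempty bounded subset of $\mathbb S^n_+$ defined by $m$ affine equations. If $m<\binom{r+2}{2}$, then $\mathcal R$ is the convex hull of its matrices of rank at most $r$ [1,15]. Barvinok [2] proved that for $n\ge r+2$ such a matrix still exists when $m=\binom{r+2}{2}$. With this many equations, a single SDP therefore still decides rank-constrained feasibility. The case $s=0$ of Theorem 3.7, together with Lemma 2.2, shows that optimization behaves differently.

**Corollary 4.2.** *Suppose that $r\ge83$ and $n\ge r+2$, or that $r\ge2$ and $n\ge r+41$. Then there is a nonempty bounded set $\mathcal R\subset\mathbb S^n_+$, defined by $\binom{r+2}{2}$ affine equations, such that $\operatorname{conv}\{Z\in\mathcal R:\operatorname{rank}Z\le r\}$ is not a shadow.*

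For $r\ge83$, neither the order $r+2$ nor the number of equations can be lowered, by Theorem 3.7(a).
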